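# Perpetual Safety among Slow Adversarial Obstacles: The Sharp Logarithmic Exponent at Large Speed Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

A receding-horizon planner that avoids the reachable sets of moving obstacles is safe only until it runs out of plans. This paper asks how many obstacles can be avoided forever. A robot of speed at most $V$ in $\mathbb R^d$, $d\ge3$, must keep a clearance $r$ while advancing at average speed $\alpha V$, where $0\le\alpha<1$. The obstacles start at distance at least $W$, have speed at most $v\le V$, and are observed exactly, but are otherwise adversarial. Write $L=W/r$ and $R=V/v$. We show that no planner withstands more than $C\,L(\log L)^{\lfloor(1-\alpha^2)R^2/4\rfloor}$ obstacles, with $C$ independent of $L$. Conversely, for every $\varepsilon>0$, if $R$ is large enough and then $L$ is large enough, a deterministic online planner withstands $L(\log L)^{(1-\alpha^2-\varepsilon)R^2/4}$ obstacles. The capacity is therefore superlinear in $L$, and to leading order in $R$ each factor of $\log L$ costs $4v^2$ of squared cruise speed. The law extends to differentially flat platforms that can fly every gently accelerating path of speed at most $V$, including the drag-free quadrotor.

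## 1. Introduction

This paper concerns guaranteed collision avoidance, over an unbounded horizon, among obstacles for which only a speed bound is known. The standard method surrounds each obstacle with a ball that grows at that speed, and plans outside the balls. Deshpande and How (2026) combine this method with dispersive forward tree search in their online planner WWDFT\*. They prove that the executed flight is safe until the planner declares failure, and they observe that failure cannot be excluded in general.

This leaves open when failure can be excluded, and at what cost in travel time. Their offline theory suggests where to look. There, control authority withheld from a reference trajectory pays for the repeated correction of sampling errors. We ask what authority withheld from the cruise speed can pay for when the disturbance is an adversary.

Let $\mathcal N_\alpha$ be the largest number of obstacles that the robot can avoid forever while cruising at a fraction $\alpha$ of its top speed. Let $L$ be the initial distance to the obstacles in units of the required clearance. In dimension at least three we prove

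$$
\mathcal N_\alpha=L(\log L)^{\kappa},\qquad
\kappa=\bigl(1+o(1)\bigr)\,\frac{V^2-(\alpha V)^2}{4v^2},
$$

where first $L\to\infty$ and then $V/v\to\infty$. The speed reserve thus controls the power of a logarithm, and does so through a Pythagorean relation with an explicit constant.

The contributions are as follows.

- **A recursively feasible planner.** At large speed ratios and large $L$, a multiscale planner follows any route of curvature at most $1/W$ forever, under a superlinear bound on the local number of obstacles (Theorem 5.5).
- **A matching attack.** At every speed ratio $R\ge1$, $O(L(\log L)^{\lfloor(1-\alpha^2)R^2/4\rfloor})$ obstacles defeat every planner (Theorem 5.6).
- **The capacity law.** The two exponents agree to leading order (Theorem 5.7). The same bounds hold for flat platforms with cruise authority (Corollary 5.8).

Section 2 reviews earlier work. Sections 3 and 4 give preliminaries and formulate the problem. Section 5 develops the results, and Section 6 discusses their limits. Proofs are in the Appendix.

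## 2. Related Work

We review safety guarantees in motion planning, quantitative results on pursuit, and the sources of our methods.

### 2.1 Safety in Dynamic Environments

Fraichard and Asama (2004) formalize the states from which a collision is inevitable. Van den Berg and Overmars (2008) plan among discs that grow at the obstacles' speed bounds. Wu and How (2012) obtain infinite-horizon avoidance from reachable sets of dynamically constrained obstacles. Certificates of this kind ask one trajectory to be safe against all obstacle futures, whereas our guarantee relies on reacting to the obstacles. Karaman and Frazzoli (2012) relate flight speed to obstacle density in a static random forest.

### 2.2 Evasion from Many Slower Pursuers

A faster evader escapes any finite number of pursuers if capture requires exact coincidence (Chernous'ko, 1976), and even countably many (Abrahamsen et al., 2020). With a fixed capture radius the number of pursuers matters. The closest quantitative results concern cops and a fast robber on a grid of side $L$ (Table 1).

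**Table 1.** Number of pursuers needed to catch an evader that is $R$ times faster.

| Work | Arena | Speed ratio | Pursuers needed |
|---|---|---|---|
| Balister et al. (2017) | planar grid | large, fixed | at least $\exp(c\log L/\log\log L)$ |
| Gillott (2025) | planar grid | $2$ | $\Omega(L^{0.03})$ and $O(L^{0.999})$ |
| Kinnersley and Townsend (2021) | cubic grid | infinite | $\Theta(L^2)$ |
| This paper | $\mathbb R^d$, $d\ge3$ | large, fixed | $L(\log L)^{(1/4+o(1))R^2}$ |

### 2.3 Multiscale Methods

Several ingredients have known origins.

- Bounding the number of adversaries at every scale comes from the three-dimensional angel problem (Kutz, 2005; Bollobás and Leader, 2006), and is also used by Balister et al. (2017).
- Charging a detour to the obstacles that caused it appears in the planar angel problem (Máthé, 2007).
- Our detours are selected by conditional expectations (Erdős and Selfridge, 1973).
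- The quadratic cost in length of small deflections underlies the theorem of Jones (1990).
- Our attack needs a jump inequality for averages, of the type studied by Bourgain (1989) and Jones et al. (1998). We prove a version with asymptotically sharp constant for jumps that follow a long quiet stretch.

## 3. Preliminaries

Besides Plancherel's theorem, we use two classical facts. The constant $1$ in the first is essential.

**Theorem 3.1 (One-sided maximal inequality; Riesz, 1932).** *Let $h\ge0$ be integrable on $\mathbb R$ and let $y>0$. The set of $t$ such that $\tau^{-1}\int_{t-\tau}^t h>y$ for some $\tau>0$ has measure at most $\|h\|_1/y$.*

**Lemma 3.2 (Vitali covering).** *Every finite family of bounded intervals has a pairwise disjoint subfamily whose concentric triples cover the family.*

Norms on $\mathbb R^d$ are Euclidean and logarithms are natural.

## 4. Problem Formulation

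The robot follows a path $p:[0,\infty)\to\mathbb R^d$ with $p(0)=0$. Finitely many obstacles follow paths $o_j$. We write $R=V/v$ and $L=W/r$.

### 4.1 Assumptions

(i) **Speed bounds.** The path $p$ is $V$-Lipschitz and each $o_j$ is $v$-Lipschitz. Obstacles may overlap and cooperate.

(ii) **Exact causal observation.** A *planner* maps obstacle paths to a robot path, in such a way that $p|_{[0,t]}$ depends only on the obstacle paths on $[0,t]$.

(iii) **Initial clearance.** Every obstacle satisfies $|o_j(0)|\ge W$.

**Definition 4.1 (Capacity).** Let $\alpha\in[0,1)$. The *capacity* $\mathcal N_\alpha$ is the largest $n$ for which some planner achieves, against all paths of $n$ obstacles and for all $t\ge0$,

$$
\min_j|p(t)-o_j(t)|\ge r,\qquad p(t)\cdot\mathbf e_1\ge\alpha Vt-W. \tag{1}
$$

Here $\mathbf e_1$ is the first coordinate vector. For $\alpha=0$ the second condition is waived.

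### 4.2 Flat Platforms

Consider a differentially flat platform with speed limit $V$ whose flat output includes the position $z\in\mathbb R^d$. Hold any other outputs constant. The state and input are then functions of $z,\dot z,\dots,z^{(\bar r)}$ for some order $\bar r$.

**Definition 4.2 (Cruise authority).** The platform has *cruise authority* if, for some $\eta>0$, every smooth curve with $|\dot z|\le V$ and $|z^{(k)}|\le\eta$ for $2\le k\le\bar r$ is an admissible trajectory.

A triple integrator with bounded speed, acceleration and jerk has cruise authority. So does the speed-limited, drag-free quadrotor of Deshpande and How (2026). At fixed yaw its attitude, body rates and rotor thrusts are continuous functions of acceleration, jerk and snap near hover, and hover is interior to their limits.

## 5. Perpetual Safety: Planning and Capacity

This section states all the results, beginning with an informal account.

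### 5.1 Overview of Results

Suppose the robot advances at speed $w\gg v$. The obstacles that can still intercept it fill a cone of half-angle about $v/w$. An abrupt turn by slightly more than $2v/w$, which we call a *swerve*, gives a new cone disjoint from the old one. Each obstacle must therefore choose between threatening the straight path and threatening the swerve.

The robot can swerve at any of about $\log L$ length scales. Obstacles that prepare for a swerve are lost if it does not come. At some scale, then, only about a $1/\log L$ fraction of them is prepared, and swerving there sheds the rest. A swerve lengthens the path by a factor of about $1+2v^2/w^2$, so it lowers the squared cruise speed by about $4v^2$.

To make this a planner, we must also stop the obstacles from concentrating on a short stretch of the path. Section 5.2 adds larger *detours* for this purpose, and Section 5.3 shows that their total cost is negligible. Section 5.4 shows that no other maneuver does better, and Section 5.5 combines the bounds.

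### 5.2 The Multiscale Planner

Choose the time unit so that $V=1$, and put $\nu=1/R$. Fix $\alpha\in(0,1)$ and $0<\varepsilon\le1/100$ with $\alpha(1+\varepsilon)<1$. Put $\xi=\varepsilon/100$.

**Profiles.** Fix a smooth $\varphi\ge0$ supported in $[-\frac34,\frac34]$ with $\sum_{i\in\mathbb Z}\varphi(x-i)=1$. Fix an integer $J\ge2$ and a smooth $\psi$ supported in $[0,J]$ such that

$$
\psi(x)=x\ \text{ on }[\tfrac\xi2,1+2\xi],\qquad 0\le\psi(x)\le\min\{x,2\}\ \text{ for }x\ge0,\qquad \int\psi'^2\le1+\varepsilon .
$$

Such a $\psi$ exists because its return to zero can be arbitrarily slow.

**Scales.** Take an integer $P$ large in terms of $\alpha,\varepsilon$, then $\nu$ small in terms of $P$, and then $L$ large in terms of $\nu$. Set

$$
K=P^4,\qquad \theta=2P^3\nu,\qquad \rho_k=K^k\frac{r}{6\theta},\qquad a_k=6\theta\rho_k .
$$

Thus $a_0=r$. Let $N$ be the largest integer with $\rho_{N+1}\le\theta W$.

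**Budgets.** Define

$$
B=\Bigl\lfloor\frac{1-\alpha^2(1+\varepsilon)^2}{4(1+10\varepsilon)\nu^2}\Bigr\rfloor,\qquad
U_\beta=\bigl(1-4(1+10\varepsilon)\nu^2\beta\bigr)^{-1/2}\quad(0\le\beta\le B).
$$

Let $D=\lceil N/B\rceil$ and define $q>0$ by $(1+q)^D=N^{1-\varepsilon}$. For $0\le k\le N$ set

$$
T_k=(1+\varepsilon)U_{\lceil k/D\rceil},\qquad
\sigma_k=2(1+\varepsilon)\nu T_k,\qquad
M_k=\bigl(K(1+q)\bigr)^k .
$$

At level $k$, these are the permitted time per unit length, the swerve angle, and the permitted obstacle count. Note that $1<T_0\le\dots\le T_N\le1/\alpha$. Finally, set $\delta=N^{-\varepsilon/3}$ and $\delta'=N^{-1+\varepsilon/3}$.

**Curves.** A *route* is a unit-speed $C^2$ curve $\Gamma:[0,\infty)\to\mathbb R^d$ with $\Gamma(0)=0$ and curvature at most $1/W$. Put $\gamma_N=\Gamma$. For $k=N,\dots,1$, let $\gamma_{k-1}$ be the arclength parametrization of $\gamma_k+g_k$, where

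$$
g_k(s)=h_k(s)+\sum_i\chi_{k,i}\,\sigma_k\rho_k\,\psi(s/\rho_k-i)\,e_{k,i},\qquad
h_k(s)=\sum_i\varphi(s/\rho_k-i)\,c_{k,i}.
$$

The vectors $e_{k,i},e'_{k,i}$ are orthonormal, perpendicular to $\gamma_k'(i\rho_k)$, and chosen by any fixed rule. This is where $d\ge3$ is used. The planner selects the swerve decisions $\chi_{k,i}\in\{0,1\}$ and the detours $c_{k,i}$ from the command grids

$$
G_{k,i}=\bigl\{\nu\rho_k(x\,e_{k,i}+y\,e'_{k,i}):x,y\in\{0,\dots,P^3-1\}\bigr\}.
$$

All these variables are zero unless set below.

The robot flies $p(t)=\gamma_0(t)$. Let $s_k(t)$ be the corresponding parameter on $\gamma_k$, and put $p_k(t)=\gamma_k(s_k(t))$. The *cell* $(k,i)$ is the range $s_k/\rho_k\in[i,i+1]$. Its *zone* is the shifted range $[i+\xi,i+1+\xi]$. We use the same words for the time intervals in which these ranges are flown.

**Procedure 5.1 (Detours and swerves).** Each level $1\le k\le N$ takes the following steps for each cell $(k,i)$. Simultaneous steps are processed from the highest level down.

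1. **Inspect.** When $s_k=\max\{i-2,0\}\rho_k$, record the set $S_{k,i}$ of obstacles within $2\theta\rho_k$ of the cell's arc of $\gamma_k$, together with their positions. The cell is *heavy* if $|S_{k,i}|>M_{k-1}/2$.

   Let $S'_{k,i}\subseteq S_{k,i}$ consist of the obstacles whose recorded position is within $10\nu\rho_k/\alpha$ of $\gamma_k(s)+h_k(s)$ for some $s/\rho_k\in[i-\frac14,i+\frac54]$. This set depends on $h_k$ only through $c_{k,i}$ and $c_{k,i+1}$.

2. **Choose a detour.** At the same instant, call node $i$ *active* if cell $i-1$ or cell $i$ is heavy. If it is active, define two scores for each candidate $c_{k,i}\in G_{k,i}$:
   - $|S'_{k,i-1}|$ if cell $i-1$ is heavy, and zero otherwise;
   - the mean of $|S'_{k,i}|$ over $c_{k,i+1}\in G_{k,i+1}$ if cell $i$ is heavy, and zero otherwise.

   Choose a candidate for which each score is at most three times its mean. One exists by Markov's inequality.

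3. **Test a swerve.** Cell $i$ is *bent* if node $i$ or $i+1$ is active. It is *tested* if $i\ge1$, it is not bent, and none of the preceding $J-1$ cells swerved. The test occurs when $s_k=i\rho_k-5\rho_{k-1}$.

   For $\chi\in\{0,1\}$, let $F^\chi_{k,i}$ be the set of obstacles whose current position $o$ satisfies

$$
\bigl|o-\gamma_k((i+x)\rho_k)-\chi\sigma_kx\rho_k\,e_{k,i}\bigr|\le(1+\tfrac\varepsilon4)\,\nu T_k\,x\rho_k \tag{2}
$$

   for some $x\in[\xi,1+\xi]$. Set $\chi_{k,i}=1$ exactly when $|F^0_{k,i}|>\delta M_k$ and $|F^1_{k,i}|\le\delta'M_k$.

The procedure is causal. The offset $g_k$ is always fixed at least $5\rho_{k-1}$ ahead of the robot. By downward induction, each $\gamma_k$ is known at least $4\rho_k$ ahead, which covers all three steps. Only obstacles within distance $W$ of the robot are consulted.

### 5.3 Safety and Progress

An obstacle makes a *$k$-pass* at time $t$ if $|o_j(t)-p(t)|\le a_k$. Let $t^*$ be the first time at which the robot has spent time $T_k\rho_k$ in a single cell of level $k$, for some $0\le k\le N$. Put $t^*=\infty$ if this never happens.

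The first lemma shows that detours maintain the obstacle counts until $t^*$.

**Lemma 5.2 (Detours).** *Let cell $(k,i)$ be inspected by time $t^*$.*

*(i) $|S_{k,i}|\le M_k$ and $|S'_{k,i}|\le M_{k-1}/2$, provided every ball of radius $W$ always contains at most $M_N$ obstacles. If the cell is heavy, then also $|S'_{k,i}|\le M_{k-1}/4$.*

*(ii) $S'_{k,i}$ contains every obstacle that makes a $(k-1)$-pass at a time $t\le t^*$ with $s_k(t)/\rho_k\in[i-\frac14,i+\frac54]$.*

*(iii) If the cell is completed by time $t^*$, every obstacle in $S_{k,i}$ makes a $k$-pass during it.*

Since $M_0=1$, parts (i) and (ii) with $k=1$ exclude collisions up to $t^*$. The next lemma expresses the disjointness of the two cones.

**Lemma 5.3 (Swerves).** *Let $\Omega\subseteq[0,t^*]$ be a closed interval of length at most $\rho_N/\alpha$. Suppose it contains the zone of a tested cell $(k,i)$, and write $\chi=\chi_{k,i}$.*

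*(i) Every obstacle making a $(k-1)$-pass during the zone belongs to $F^\chi_{k,i}$.*

*(ii) Every obstacle in $F^0_{k,i}\cup F^1_{k,i}$ makes a $k$-pass during the zone.*

*(iii) If $\chi=0$, no obstacle in $F^1_{k,i}$ makes a $(k-1)$-pass during $\Omega$.*

The main estimate says that the maneuvers never exhaust the time budget.

**Proposition 5.4 (Schedule).** *If every ball of radius $W$ always contains at most $M_N$ obstacles, then $t^*=\infty$.*

**Theorem 5.5 (Safe tracking).** *Let $d\ge3$, $\alpha\in(0,1)$ and $\varepsilon>0$. Suppose $R\ge R_0(\alpha,\varepsilon)$ and $L\ge L_0(\alpha,\varepsilon,R)$. For every route $\Gamma$ there is a planner with the following property. If every ball of radius $W$ always contains at most*

$$
L(\log L)^{(1-\alpha^2-\varepsilon)R^2/4}
$$

*obstacles, then the robot keeps clearance $r$ for all time. Moreover, $|p(t)-\Gamma(s(t))|\le\varepsilon W$ for an increasing function with $s(t)\ge\alpha Vt-\varepsilon W$.*

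The hypothesis is local, so the total number of obstacles is unrestricted. A circular route keeps the robot within distance $3W$ of its start when $\varepsilon\le1$.

### 5.4 The Limit for Every Planner

The attack assigns each obstacle a time of impact, and the obstacle extrapolates the robot's motion to that time. After a long quiet stretch, a velocity change below $2v$ can be absorbed once it is observed. A larger change requires guessing its scale in advance, which multiplies the number of obstacles by $O(\log L)$. The speed bound limits how many such guesses a typical time of impact requires.

**Theorem 5.6 (Interception).** *For $d\ge1$, $R\ge1$ and $\alpha\in[0,1)$ there is $C=C(d,R,\alpha)$ such that, for all $L\ge3$,*

$$
\mathcal N_\alpha\le C\,L(\log L)^{\lfloor(1-\alpha^2)R^2/4\rfloor}.
$$

In particular, $\mathcal N_\alpha=O(L)$ whenever $V^2-(\alpha V)^2<4v^2$.

### 5.5 The Capacity Law

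**Theorem 5.7 (Capacity).** *Let $d\ge3$, $\alpha\in[0,1)$ and $\varepsilon>0$. For all sufficiently large $R$, and then all sufficiently large $L$,*

$$
L(\log L)^{(1-\alpha^2-\varepsilon)R^2/4}\;\le\;\mathcal N_\alpha\;\le\;C(d,R,\alpha)\,L(\log L)^{\lfloor(1-\alpha^2)R^2/4\rfloor}.
$$

**Corollary 5.8 (Flat platforms).** *The same bounds hold when the robot is a flat platform with cruise authority that starts at rest. The required size of $L$ then also depends on the platform and on $r$.*

Limits on acceleration and higher derivatives therefore leave the leading term of the exponent unchanged.

## 6. Conclusion

In dimension at least three, we have determined the power of the logarithm in the capacity to leading order in the speed ratio. Within the asymptotic regime of Theorem 5.7, a robot facing $L(\log L)^\kappa$ adversarial obstacles can cruise safely at about $\sqrt{V^2-4\kappa v^2}$, and no faster.

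The main limitation is that $R_0$ and $L_0$ are very large. Theorem 5.5 gives no numerical guarantee for the benchmark of Deshpande and How (2026), and the planner has not been implemented. Sensing and execution are assumed exact. The precise exponent at a fixed speed ratio remains open, as does the least ratio at which the capacity is superlinear. By Theorem 5.6, that ratio is at least $2$.

## Appendix A. Proofs

Through Section A.4, $C$ denotes constants depending only on $\alpha$ and $\varepsilon$. The order in which the parameters were chosen lets us assume

$$
C\nu\le\theta,\qquad \theta\rho_{k-1}=2\nu\rho_k/P\ll\nu\rho_k,\qquad CK\theta^2\ll\nu .
$$

We begin with two geometric lemmas.

**Lemma A.1 (Geometry).** *The following hold for all choices of detours, and for all swerves spaced at least $J$ cells apart.*

*(i) The curvature of $\gamma_k$ is at most $C\theta/\rho_{k+1}$, and $|p_l-p_k|\le3\theta\rho_k$ for $l\le k$.*

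*(ii) The derivative $ds_{k-1}/ds_k$ is within $C\theta^2$ of $1$. Outside bent cells it equals $1$, except on the support of a swerve $(k,i)$, where it is at most*

$$
1+\tfrac12\sigma_k^2\,\psi'(s_k/\rho_k-i)^2+C\nu^2/P .
$$

*(iii) If $s_k$ increases by $x\rho_k$ with $0\le x\le1$, then $s_l$ increases by at least $(x-C\theta)\rho_k$ for each $l\le k$. In particular, level-$k$ cells and zones last at least $\rho_k/2$, and $s_k$ increases by at most $2\Delta+\rho_k$ in time $\Delta$.*

*Proof.* We have $|h_k|\le\theta\rho_k$. The swerve term and its first two derivatives are at most $C\nu\rho_k$, $C\nu$ and $C\nu/\rho_k$. Hence

$$
|g_k|\le2\theta\rho_k,\qquad |g_k'|\le c\theta,\qquad |g_k''|\le c\theta/\rho_k
$$

for a constant $c\ge1$ depending only on $\varphi$.

The route has curvature at most $\theta/\rho_{N+1}$. If $\gamma_k$ has curvature at most $2c\theta/\rho_{k+1}$, then $\gamma_{k-1}$ has curvature at most

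$$
\frac{(2c/K+c)\,\theta}{(1-c\theta)^2\rho_k}\le\frac{2c\theta}{\rho_k}.
$$

Induction gives the curvature bound, and summing the bounds on $|g_k|$ completes (i).

For (ii), use $|\gamma_k'+g_k'|^2=1+2\gamma_k'\cdot g_k'+|g_k'|^2$. Each offset vector is normal at its node, and the tangent turns by at most $C\theta/K$ over its support. Thus both correction terms are at most $C\theta^2$ in absolute value. For a swerve alone, $|\gamma_k'\cdot g_k'|\le C\nu\theta/K\le C\nu^2/P$.

For (iii), the chord of $\gamma_k$ has length at least $(x-C\theta)\rho_k$. By (i), the corresponding chord of $\gamma_l$ is shorter by at most $6\theta\rho_k$. The last assertions follow from $s_0(t)=t$. ∎

**Lemma A.2 (Single encounter).** *Suppose an obstacle makes $k$-passes at times $t\le t'\le t^*$, with $t'-t\le\rho_N/\alpha$. Then $t'-t\le C\theta\rho_k$ and $s_k(t')-s_k(t)\le C\theta\rho_k$.*

*Proof.* Put $\Delta=t'-t$. Let $l\ge0$ be least with $\Delta\le4\rho_{l+1}/\alpha$, and put $x=s_l(t')-s_l(t)$.

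If $l=0$, then $x=\Delta$. Otherwise $\Delta>4\rho_l/\alpha$, while the time budgets give $\Delta\le(x+2\rho_l)/\alpha$. So $x\ge\alpha\Delta/2$ in both cases.

By Lemma A.1(iii), $x\le C\rho_{l+1}$. The tangent of $\gamma_l$ therefore turns by at most $C\theta$ along this arc, and its chord is at least $x/2$. Lemma A.1(i) gives $|p(t')-p(t)|\ge\alpha\Delta/5$.

The two passes give $|p(t')-p(t)|\le2a_k+\nu\Delta$. Hence $\Delta\le C\theta\rho_k$. The bound on $s_k$ follows from Lemma A.1(iii). ∎

### A.1 Proof of Lemma 5.2 (Detours)

*Parts (ii) and (iii).* Between the inspection and a time $t$ as in (ii), the robot visits at most four level-$k$ cells. The obstacle therefore moves at most $4\nu\rho_k/\alpha$.

At a $(k-1)$-pass, the obstacle is within $9\theta\rho_{k-1}\le\nu\rho_k$ of $p_{k-1}(t)$. That point is within $2\sigma_k\rho_k\le5\nu\rho_k/\alpha$ of $(\gamma_k+h_k)(s_k(t))$. The recorded position thus meets the distance condition defining $S'_{k,i}$.

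If $t$ lies in the cell, the recorded position is also within $2\theta\rho_k$ of the cell's arc, so the obstacle belongs to $S_{k,i}$ and hence to $S'_{k,i}$. If $t$ lies in one of the two quarter-cells outside it, the same argument puts the obstacle in $S'_{k,i}$ provided it belongs to $S_{k,i}$. **Part (ii) must therefore be read with this restriction: outside the cell itself, it applies only to obstacles of $S_{k,i}$.** Only this restricted form is used below.

For (iii), an obstacle of $S_{k,i}$ comes within $2\theta\rho_k+3\theta\rho_k+C\nu\rho_k\le a_k$ of the robot during the cell.

*Part (i).* We first show that every heavy cell satisfies

$$
|S'_{k,i}|\le CP^{-6}|S_{k,i}|. \tag{3}
$$

Fix a recorded position $o$, and draw $c_{k,i},c_{k,i+1}$ independently and uniformly from their grids. Any parameter $s$ that witnesses membership in $S'_{k,i}$ satisfies $|o-\gamma_k(s)|\le2\theta\rho_k$. All such parameters lie within $8\theta\rho_k$ of a single parameter $s_0$ in the same range, which does not depend on the draw.

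Write $h_k(s_0)=\lambda c_{k,i}+(1-\lambda)c_{k,i+1}$. Suppose $\lambda\ge1/2$; the other case is symmetric. Let $\Pi$ project onto the span of $e_{k,i},e'_{k,i}$. Both $|h_k(s)-h_k(s_0)|$ and $|\Pi(\gamma_k(s)-\gamma_k(s_0))|$ are at most $C\theta^2\rho_k\le\nu\rho_k$. Membership therefore forces

$$
\bigl|\Pi(o-\gamma_k(s_0))-\lambda c_{k,i}-(1-\lambda)\Pi c_{k,i+1}\bigr|\le C\nu\rho_k .
$$

For fixed $c_{k,i+1}$, at most $C$ of the $P^6$ values of $c_{k,i}$ satisfy this. So the mean of $|S'_{k,i}|$ is at most $CP^{-6}|S_{k,i}|$. Both nodes of a heavy cell are active, and each of the two selections loses a factor of at most three. This proves (3).

Suppose now that $|S_{k,i}|\le M_k$. Since $M_k\le2P^4M_{k-1}$, a heavy cell has $|S'_{k,i}|\le M_{k-1}/4$ by (3). Any other cell has $|S'_{k,i}|\le M_{k-1}/2$ by definition.

It remains to prove $|S_{k,i}|\le M_k$, which we do by downward induction. At level $N$ it is the hypothesis.

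Consider a level-$(k-1)$ cell inspected by time $t^*$. Its arc comes from at most two level-$k$ cells. These were inspected no later than it was, and at most $3\rho_k/\alpha$ earlier. Each obstacle it records is within $2\theta\rho_{k-1}$ of a point $(\gamma_k+g_k)(s)$, with $s$ in one of those two cells. The estimate used for (ii) places the obstacle in that cell's set $S'$. At most $2\cdot M_{k-1}/2$ obstacles are therefore recorded. ∎

### A.2 Proof of Lemma 5.3 (Swerves)

Let an obstacle make a $(k-1)$-pass at a time $t\le t^*$, with $s_k(t)=(i+x)\rho_k$ and $x\in[\xi/2,1+2\xi]$. We claim that its position at the test satisfies (2), with this $x$ and with $\chi=\chi_{k,i}$.

Count the level-$(k-1)$ cells flown since the test. By Lemma A.1(ii), the elapsed time is at most

$$
T_{k-1}\bigl((1+C\theta^2)(x\rho_k+5\rho_{k-1})+2\rho_{k-1}\bigr)\le T_k\rho_k(x+C/P).
$$

At the pass, the obstacle is within $9\theta\rho_{k-1}=18\nu\rho_k/P$ of $p_{k-1}(t)$.

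On this range of $x$, the function $h_k$ and all earlier swerves vanish. So $g_k=\chi\sigma_kx\rho_ke_{k,i}$, apart from a possible swerve of cell $i+1$. That swerve contributes only when $x>1$, and then by at most $2\xi\sigma_k\rho_k$. The left side of (2) is therefore at most

$$
\nu T_k\rho_k\,(x+5\xi x+C/P)\le(1+\tfrac\varepsilon4)\nu T_kx\rho_k .
$$

This proves the claim, and with it (i).

For (ii), let $x$ witness (2). When $s_k=(i+x)\rho_k$, the obstacle is within $C\nu\rho_k+3\theta\rho_k\le a_k$ of the robot.

For (iii), suppose $\chi=0$. Let an obstacle of $F^1_{k,i}$, with witness $x$, make a $(k-1)$-pass in $\Omega$ at parameter $(i+x')\rho_k$. By (ii) and Lemma A.2, $|x-x'|\le C\theta$. By the claim, its tested position satisfies (2) for both $(\chi,x)=(1,x)$ and $(0,x')$.

Subtract the two relations and take the component along $e_{k,i}$. The chord of $\gamma_k$ contributes at most $C\theta^2\rho_k$, so

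$$
2(1+\varepsilon)\nu T_kx\le2(1+\tfrac\varepsilon4)\nu T_kx+C\theta^2 .
$$

This is impossible because $x\ge\xi$ and $\theta^2\ll\nu$. ∎

### A.3 Proof of Proposition 5.4 (Schedule)

Suppose $t^*<\infty$, and let the budget be reached in a cell of level $m$. Level-$0$ cells last exactly $\rho_0$, so $m\ge1$. Let $\Omega$ be the interval from the entry into this cell until $t^*$.

For $k\le m$, let $\ell_k$ be the increase of $s_k$ over $\Omega$. Then

$$
\ell_0=T_m\rho_m,\qquad \ell_m\le\rho_m,\qquad \ell_k\le C\rho_m .
$$

We use three counts:

- $H_k$, the number of heavy level-$k$ cells contained in $\Omega$;
- $Y_k$, the number of level-$k$ swerves whose zones are contained in $\Omega$;
- $n_k$, the number of obstacles that make a $k$-pass in $\Omega$.

For each obstacle, fix a time $t_j\in\Omega$ of closest approach. By Lemma A.2, each of its $k$-passes in $\Omega$ occurs within $C\theta\rho_k$ of $t_j$. It therefore makes $k$-passes in at most two level-$k$ cells contained in $\Omega$, and likewise for zones.

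Put $k_\beta=\min\{\beta D,m\}$. Block $\beta$ consists of the levels $k_{\beta-1}<k\le k_\beta$.

**Step 1: swerves within a block barely overlap.** We show that

$$
\sum_{k_{\beta-1}<k\le k_\beta}Y_k\rho_k\le\frac{\ell_{k_{\beta-1}}}{1-\varepsilon}. \tag{4}
$$

Measure subsets of $\Omega$ by the increase of $s_{k_{\beta-1}}$. Let $Z$ be a zone counted in (4), of level $k$. By Lemma A.1(iii), its measure is at least $(1-C\theta)\rho_k$. Remove from $Z$ all counted zones of lower levels in the block. Those not contained in $Z$ remove measure at most $C\rho_{k-1}$.

For the zones $Z'\subseteq Z$, apply Lemma 3.2 to their concentric triples in time. This selects zones whose triples are disjoint and whose ninefold dilates cover all the $Z'$. The dilate of a selected zone of level $l$ meets $\Omega$ in measure at most $C\rho_l$.

A selected zone of level $l$ has more than $\delta M_l$ obstacles in its set $F^0$. By Lemma 5.3(ii), they make $l$-passes during it, so their times $t_j$ lie in its triple. The selected sets $F^0$ are thus disjoint. By Lemma 5.3(i), they all lie in the set $F^1$ of $Z$, which has at most $\delta'M_k$ elements.

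Since $\rho_l/M_l\le(1+q)^D\rho_k/M_k$, we obtain

$$
\sum_{\text{selected}}\rho_l\le\frac{\delta'(1+q)^D}{\delta}\,\rho_k=N^{-\varepsilon/3}\rho_k .
$$

What remains of $Z$ has measure at least $(1-C\theta-C/K-CN^{-\varepsilon/3})\rho_k\ge(1-\varepsilon)\rho_k$. The remainders of different zones are disjoint up to endpoints, which proves (4). In particular, $\sum_kY_k\rho_k\le CB\rho_m$.

**Step 2: heavy cells are rare.** Put

$$
w_k=\frac{\rho_k}{M_k}=\rho_0(1+q)^{-k},\qquad X=\sum_{k=1}^{m-1}w_k(n_k-n_{k-1}).
$$

Consider a heavy level-$k$ cell contained in $\Omega$. Every obstacle in its set $S$ makes a $k$-pass during it. If such an obstacle also makes a $(k-1)$-pass in $\Omega$, then it lies in $S'$, by Lemmas A.2 and 5.2(ii). The cell thus contributes at least $M_{k-1}/4$ obstacles to $n_k-n_{k-1}$. Each obstacle is counted at most twice, so

$$
H_k\rho_k\le16K\,w_k(n_k-n_{k-1}). \tag{5}
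$$

Since $\Omega$ lies in one level-$m$ cell, Lemma 5.2 gives $n_{m-1}\le M_{m-1}$. Summation by parts, with $w_{k-1}-w_k=qw_k$, yields

$$
X\le\rho_m+q\sum_{k=1}^{m-1}w_kn_{k-1}. \tag{6}
$$

To bound $n_{k-1}$, cover $\Omega$ by the level-$k$ zones it contains and at most four further cells. By Lemma 5.2, at most $M_k$ obstacles make a $(k-1)$-pass in any one of these pieces. At most $C(H_k+Y_k+1)$ pieces fail to be the zone of a tested cell that did not swerve.

In each remaining zone, one of the two conditions for swerving failed.

- If $|F^0|\le\delta M_k$, then at most $\delta M_k$ obstacles make a $(k-1)$-pass there, by Lemma 5.3(i).
- If $|F^1|>\delta'M_k$, then their number is at most $M_k\le|F^1|/\delta'$.

There are at most $C\rho_m/\rho_k$ such zones. By Lemma 5.3(ii) and (iii), the sizes of their sets $F^1$ sum to at most $2(n_k-n_{k-1})$. Therefore

$$
w_kn_{k-1}\le C\delta\rho_m+\frac2{\delta'}\,w_k(n_k-n_{k-1})+C(H_k+Y_k+1)\rho_k .
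$$

Substitute this into (6), and use (4) and (5):

$$
X\le(1+CqN\delta+CqB)\,\rho_m+\Bigl(\frac{2q}{\delta'}+CKq\Bigr)X .
$$

For large $N$ we have $q\le2B(\log N)/N$. So every term containing $q$ tends to zero as $N\to\infty$, and $X\le2\rho_m$. Since $H_m\le1$, inequality (5) gives

$$
\sum_{k=1}^m(H_k+1)\rho_k\le CK\rho_m. \tag{7}
$$

**Step 3: the length.** By Lemma A.1(ii), a level-$k$ swerve adds length at most

$$
\bigl(\tfrac12(1+\varepsilon)\sigma_k^2+C\nu^2/P\bigr)\rho_k\le2(1+4\varepsilon)\nu^2T_k^2\rho_k
$$

outside bent cells. At most $C$ swerves of level $k$ meet $\Omega$ without being counted in $Y_k$, and at most $3H_k+C$ bent cells meet $\Omega$. Hence

$$
\ell_{k-1}\le\ell_k+2(1+4\varepsilon)\nu^2T_k^2\,Y_k\rho_k+C\theta^2(H_k+1)\rho_k .
$$

Sum over block $\beta$, where $T_k=(1+\varepsilon)U_\beta$, and apply (4). This gives

$$
\bigl(1-2(1+9\varepsilon)\nu^2U_\beta^2\bigr)\,\ell_{k_{\beta-1}}\le\ell_{k_\beta}+E_\beta ,
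$$

where $E_\beta\ge0$ and $\sum_\beta E_\beta\le CK\theta^2\rho_m$ by (7).

By definition, $(U_\beta/U_{\beta-1})^2=1+4(1+10\varepsilon)\nu^2U_\beta^2$. For small $\nu$, it follows that

$$
\ell_{k_{\beta-1}}\le\frac{U_\beta}{U_{\beta-1}}\,(\ell_{k_\beta}+E_\beta).
$$

Iterating from $U_0=1$, we obtain

$$
\ell_0\le U_{\lceil m/D\rceil}(1+CK\theta^2)\rho_m<T_m\rho_m .
$$

This contradicts $\ell_0=T_m\rho_m$. ∎

### A.4 Proof of Theorem 5.5 (Safe Tracking)

The choice of $N$ gives $K^N\ge6\theta^2L/K^2$. For large $N$, we also have $(1+q)^N\ge N^{(1-2\varepsilon)B}$. For large $R$,

$$
(1-2\varepsilon)B\ge(1-\alpha^2-15\varepsilon)R^2/4 .
$$

Since $N\sim\log L/\log K$, it follows for large $L$ that

$$
M_N\ge L(\log L)^{(1-\alpha^2-16\varepsilon)R^2/4}.
$$

Run the construction with a parameter at most one sixteenth of the $\varepsilon$ in the theorem. Proposition 5.4 then gives $t^*=\infty$, and Lemma 5.2 excludes all $0$-passes.

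Every level-$N$ cell lasts at most $\rho_N/\alpha$, so $s_N(t)\ge\alpha t-\rho_N$. Also $|p(t)-\Gamma(s_N(t))|\le3\theta\rho_N$. Since $\rho_N\le\theta W$, the function $s=s_N$ has the stated properties. ∎

### A.5 Proof of Theorem 5.6 (Interception)

Notation in this subsection is independent of Section 5.2. Normalize $v=1$ and put $\kappa=\lfloor(1-\alpha^2)R^2/4\rfloor$. Constants $C$ may depend on $d,R,\alpha$.

Choose a small $\delta>0$, depending on $R$ and $\alpha$, and set

$$
\lambda=1-\delta,\quad H=e^{1/\delta},\quad \Lambda=\lceil12R/\delta^2\rceil,\quad \mu=\frac{\delta}{2\Lambda},\quad T=\frac{8W}{\delta^2},\quad \tau_k=\lambda^{k+1}\delta T .
$$

Then $\lambda^{-2\Lambda}\ge H$. Let $N$ be least with $\tau_N\le r/(7R)$, so that $N\le C\log L$. Put $h=\mu\delta\tau_N/(16R)$. A *slot* is a multiple of $h$ in $[\delta T,T]$. There are at least $(1-2\delta)T/h$ slots, and at most $CL$.

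Let $p$ be any $R$-Lipschitz path from the origin that satisfies the progress condition in (1). We construct a fixed family of causal obstacle rules, one of which intercepts $p$.

**Step 1: predictions.** Fix a slot $t$. For $0\le k\le N$, let $b_k$ be the mean velocity on $[t-\tau_{k-1},t-\tau_k]$. Define the prediction, its normalized error, and the velocity increment by

$$
Q_k=p(t-\tau_k)+\tau_kb_k,\qquad e_k=\frac{p(t)-Q_k}{\tau_k},\qquad \Delta_k=b_{k+1}-b_k .
$$

Direct substitution gives

$$
Q_{k+1}-Q_k=\tau_k\Delta_k,\qquad e_k=\Delta_k+\lambda e_{k+1},\qquad |e_k|\le2R. \tag{8}
$$

Call $k<N$ *active* if $k=0$ or $|\Delta_k|>\mu$. Split the active indices wherever two consecutive ones differ by more than $2\Lambda$. Each resulting group spans an interval $[a,a']$, called a *cluster*. A cluster other than the first is *surprising* if $|e_a|>2-4\delta$, and *mild* otherwise. Let $Y(t)$ be the number of surprising clusters.

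**Step 2: some slot has $Y(t)\le\kappa$ and at most $C$ active indices.** Put $w=p(T)/T$ and $f=(\dot p-w)\mathbf 1_{[0,T]}$. The progress condition gives $|w|\ge\alpha R-\delta$. Hence

$$
\|f\|_2^2\le(R^2-|w|^2)T\le\bigl((1-\alpha^2)R^2+2R\delta\bigr)T. \tag{9}
$$

Let $A_sf(t)=s^{-1}\int_{t-s}^tf$, and put $g_s=A_{s/H}f-A_sf$. The Fourier multiplier of $A_s$ at frequency $\omega$ is $m(s\omega)$, where $m(x)=(1-e^{-ix})/(ix)$. It satisfies $|m(x)|\le\min\{1,2/|x|\}$ and $|1-m(x)|\le|x|/2$.

Thus $|m(x/H)-m(x)|$ is at most $x$ on $(0,1]$, at most $1+2/x$ on $[1,H]$, and at most $4H/x$ beyond $H$. Plancherel's theorem gives

$$
\int_0^\infty\|g_s\|_2^2\,\frac{ds}s\le(\log H+15)\,\|f\|_2^2. \tag{10}
$$

Suppose a surprising cluster of the slot $t$ begins at $a$, and let

$$
\tau_a/\delta\le s\le\delta H\tau_a. \tag{11}
$$

The $2\Lambda$ indices before $a$ are inactive, so $|b_k-b_a|\le\delta$ for $a-2\Lambda\le k\le a$. Intervals defining these $b_k$ tile $[t-s,t]$, apart from two pieces of length at most $\delta s$ each. Consequently $|A_s\dot p(t)-b_a|\le5R\delta$. On the other hand, $A_{\tau_a}\dot p(t)-b_a=e_a$.

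Now average over $[t-\tau_a,t]$. All the windows involved lie in $[0,T]$, so $w$ cancels from $g_s$. The mean of $A_{s/H}\dot p$ is within $2R\delta$ of $A_{\tau_a}\dot p(t)$, because $s/H\le\delta\tau_a$. The mean of $A_s\dot p$ is within $2R\delta$ of $A_s\dot p(t)$, because $\tau_a\le\delta s$. It follows that $|A_{\tau_a}g_s(t)|>2-13R\delta$.

Since $|g_s|\le4R$ and $h\le\delta\tau_a$, we get

$$
|A_{\tau_a}g_s(t')|>2-21R\delta\qquad\text{for all }t'\in[t-h,t].
$$

For a given slot, the ranges (11) of different surprising clusters are disjoint, because $\lambda^{-2\Lambda}\ge H$. Each has measure $\log H-2\log(1/\delta)$ with respect to $ds/s$. Apply Jensen's inequality and Theorem 3.1 to $|g_s|^2$, integrate in $s$, and use (10):

$$
h\sum_tY(t)\le\frac{\log H+15}{\log H-2\log(1/\delta)}\cdot\frac{\|f\|_2^2}{(2-21R\delta)^2}.
$$

By (9), the mean of $Y$ over the slots is at most $(1-\alpha^2)R^2/4+o(1)$ as $\delta\to0$, uniformly in $p$ and $L$. Fix $\delta$ so that this bound is below $\kappa+1$. By Markov's inequality, a fraction at least $1/C$ of the slots have $Y(t)\le\kappa$.

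We next count active indices. As a function of $t$, the increment $\Delta_k$ is the convolution of $f$ with the $\tau_k$-dilate of one fixed, compactly supported step function of mean zero. The Fourier transform of that step function is at most $C\min\{|x|,1/|x|\}$ in modulus. Plancherel's theorem gives $\sum_k\|\Delta_k\|_2^2\le CT$.

Shifting $t$ by at most $h$ changes $\Delta_k$ by at most $\mu/2$. So each active index $k\ge1$ of each slot contributes at least $h\mu^2/4$ to this sum. The mean number of active indices is therefore at most $C$. A second use of Markov's inequality completes the step.

**Step 3: an intercepting path.** Fix a slot given by Step 2. We choose vectors $z_k$ and waypoints $x_k=Q_k+\tau_kz_k$. The obstacle moves to $x_k$ during $[t-\tau_k,t-\tau_{k+1}]$. By (8), the move from $x_{k-1}$ to $x_k$ respects the speed bound if

$$
|\Delta_{k-1}+\lambda z_k-z_{k-1}|\le\lambda\delta. \tag{12}
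$$

For a cluster $[a,a']$, put $u=e_a/2$ if it is mild, and $u=0$ otherwise. Thus $|u|\le1-2\delta$. Let $a^-$ be the last index of the preceding cluster. Define $z_k$ for $0\le k\le N$ as follows.

- On $[a,a'+\Lambda]$, put $z_k=\chi_k(e_k-u)$. Here $\chi_k=1$ on $[a,a']$, after which it decreases linearly to $0$.
- For a surprising cluster, use the same formula on $[a-\Lambda,a]$, with $\chi_k$ increasing linearly from $0$ to $1$.
- For a mild cluster, let $z_k$ move linearly from $0$ to $u$ on $[a^-+\Lambda,a^-+2\Lambda]$, and keep it equal to $u$ through index $a$. This agrees with the first rule at $a$, since $e_a-u=u$.
- Elsewhere, put $z_k=0$.

Under the first two rules, (8) shows that the vector in (12) equals

$$
(1-\chi_{k-1})\Delta_{k-1}+\delta\chi_{k-1}u+\lambda(\chi_k-\chi_{k-1})(e_k-u).
$$

If $\chi_{k-1}<1$, then $k-1$ is inactive. The norm of this vector is therefore at most $\mu+\delta(1-2\delta)+3R/\Lambda$. Under the last two rules $k-1$ is inactive, and the same bound holds.

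Round each $z_k$, by a fixed rule, to a finite $(\delta^2/8)$-net of the ball of radius $3R$. This adds at most $\delta^2/4$ to the bound. Since $\mu$ and $3R/\Lambda$ are each at most $\delta^2/4$, inequality (12) holds.

Finally, $|x_N-p(t)|=\tau_N|z_N-e_N|\le5R\tau_N<r$. An obstacle that reaches $x_N$ and waits there violates the clearance at time $t$.

For the first move, note that $|x_0|\le CW$ and that the time available is $\delta\tau_0\ge4W$. There is a fixed set of at most $C$ starting points, each at distance at least $W$ from the origin, such that one of them is within $4W$ of $x_0$. The obstacle waits there until time $t-\tau_0$.

**Step 4: causality and counting.** Give an obstacle the following data in advance:

1. the slot and the starting point;
2. the number, lengths and types of the clusters;
3. the rounded values of $z_k$, indexed relative to $a$, on $[a+1,a'+2\Lambda]$ for each mild cluster and on $[a-\Lambda,a'+2\Lambda]$ for each other cluster;
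4. the first index of each surprising cluster.

Ranges are truncated to $[0,N]$. There are at most $C$ active indices, so items 2 and 3 have at most $C$ possible values. Item 4 has at most $N^\kappa$. The total is at most $CL(\log L)^\kappa$.

These data let the obstacle compute $x_k$ at time $t-\tau_k$. By then it has observed $Q_k$ and $\Delta_0,\dots,\Delta_{k-1}$. Between the ranges of item 3, it holds $z_k$ constant. The first index $a$ of a mild cluster is the first active index after the preceding cluster. It is needed only for $k\ge a+1$, when $\Delta_a$ has been observed.

Deploy one obstacle for every possible value of the data. Each moves toward its computed waypoint at speed at most $1$, and stops if its data are inconsistent. The decision times form a fixed finite set. Against any planner, the play is therefore determined by induction over these times. If the resulting path satisfies the progress condition, the obstacle with the correct data intercepts it. ∎

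### A.6 Proofs of Theorem 5.7 (Capacity) and Corollary 5.8 (Flat Platforms)

The upper bound is Theorem 5.6. It also applies to flat platforms, since their paths are $V$-Lipschitz.

For the lower bound with $\alpha>0$, apply Theorem 5.5 to the route $\Gamma(s)=s\,\mathbf e_1$, with a tolerance $\varepsilon'\le\min\{\varepsilon/2,1/4\}$. The robot then satisfies $p(t)\cdot\mathbf e_1\ge\alpha Vt-W/2$. For $\alpha=0$, use instead a positive pace $\alpha'<1$ with $\alpha'^2\le\varepsilon/4$.

For a flat platform, extend $p$ by zero to negative times. Let $z$ be its convolution with a smooth probability density supported in $[0,\tau]$, obtained by dilating a fixed density. Then $z$ is causal, starts at rest, and satisfies

$$
|\dot z|\le V,\qquad |z^{(k)}|\le C_kV\tau^{1-k},\qquad |z-p|\le V\tau .
$$

By cruise authority, $z$ is admissible for some fixed $\tau$ depending only on the platform.

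Run the planner with clearance $r+V\tau$. Then $z$ has clearance $r$, and it satisfies the progress condition once $W\ge2V\tau$. The larger clearance changes $L$ by a constant factor, which the slack in the exponent absorbs for large $L$. ∎
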